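# Beyond the Root-n Rate in Quantile Regression with an Independently Mixed Asymmetric Laplace Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression with an asymmetric Laplace process has been proposed for computer experiments, and a root-$n$ rate has been derived under regularity conditions when all runs share one exponential mixing variable. This paper asks how far that rate can be improved when the mixing variables are independent. We consider uniform random inputs in a cube of fixed dimension $p$, with known scale and known exponential correlation.

The answer depends on whether the latent Gaussian process changes sign. If it does not, no estimator converges faster than $(n\log n)^{-1/2}$. If it does, the best rate is $n^{-\kappa}$ up to logarithmic factors, in the following cases. For isotropic correlation, $\kappa=\frac12+\frac1{4p}$ at the median and $\kappa=\frac12+\frac1{4p+4}$ at every other quantile. For product correlation, $\kappa=\frac23$ at the median for every $p\ge2$. For product correlation at other quantiles, we prove only that the exponent $\frac58$ is attainable.

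## 1 Introduction

Computer experiments are usually analyzed through the mean of the output, yet many practical questions concern a quantile. Quantile regression (Koenker and Bassett, 1978) was designed for independent observations. Lum and Gelfand (2012) bring in dependence through the asymmetric Laplace process (ALP), which combines a Gaussian process with exponential mixing variables. These variables may be common to all runs, independent, or spatially correlated. Liu (2014, Chapter 3) applies the ALP to computer experiments, where the covariates are also the inputs of the process, and takes a common mixing variable for simplicity. Assuming that the information grows like $n$, Liu obtains a penalized likelihood estimator with rate $\sqrt{p/n}$ and a sparsity property.

The choice of mixing variables matters a great deal when the inputs fill a fixed cube. For exponential correlations, affine functions belong to the Cameron–Martin space. With a common mixing variable, different coefficients therefore give equivalent laws for the whole surface, and no estimator is consistent. This is a classical obstruction; see Stein (1999, Chapter 4). Independent mixing variables leave every marginal distribution unchanged, but they make the model nonregular.

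Several nonregular problems are related to this one. Woodroofe (1972) finds the rate $(n\log n)^{-1/2}$ for the location of a density that vanishes linearly at an endpoint. Smith (1994) studies regression with one-sided errors. Chierichetti et al. (2014) estimate a common mean from observations with unknown, unequal variances. For non-Gaussian fields on a fixed domain, Bevilacqua and Araya (2026) study prediction. In the ALP, both the side and the scale of the error are governed by a rough unobserved field. We are not aware of an earlier convergence rate for the coefficients in this setting.

In this paper we prove lower bounds for all estimators and construct an estimator that attains them up to logarithmic factors, in the cases listed in the abstract. The root-$n$ rate can be improved by a power of $n$ precisely on the event that the latent field changes sign. The gain comes from runs near the zero set of the field, and it is limited by how well that set can be located.

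Section 2 describes the model. Section 3 states the results and Section 4 gives the estimator. Section 5 contains a discussion, and the proofs are in Section 6.

## 2 Quantile regression with independent mixing variables

Suppose that we observe $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\in[0,1]^p$. Write $f(x)=(1,x)$ as a row vector. For a quantile level $\tau\in(0,1)$, the model is
$$
y_i=f(x_i)\beta+\epsilon_i,\qquad \epsilon_i=aR_iZ(x_i)+bR_i^2, \tag{1}
$$
where
$$
a=\sigma\sqrt{\frac{2}{\tau(1-\tau)}},\qquad b=\sigma\frac{1-2\tau}{\tau(1-\tau)}.
$$
Here $Z$ is a centered stationary Gaussian process with unit variance and correlation $\psi$. The mixing variables $R_i^2$ are independent standard exponentials, independent of $Z$, so $R_i$ has density $2re^{-r^2}$ on $r>0$. Each $\epsilon_i$ is asymmetric Laplace with $\tau$th quantile zero. Taking all $R_i$ equal gives model (3.2) of Liu (2014).

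After a change of sign we may assume $\tau\le1/2$, so that $b\ge0$. Define
$$
S=\{Z\text{ takes both signs on }[0,1]^p\}.
$$

We write $P_\beta$ for the joint law of the data and the latent variables, and $P_\beta^n$ for the law of the data. Put $L=\log n$. The notation $A\lesssim B$ means $A\le CB$, and $A\lessapprox B$ means $A\le CL^CB$, with $C$ independent of $n$.

## 3 Asymptotic properties

We work under the following conditions.

(A1) The dimension $p$ is fixed. The $x_i$ are independent and uniform on $[0,1]^p$, and independent of $Z$ and the $R_i$.

(A2) The correlation is either isotropic, $\psi(h)=\exp(-\|h\|_2/\theta)$ with $p\ge1$, or of product form, $\psi(h)=\exp(-\|h\|_1/\theta)$ with $p\ge2$.

(A3) The parameters $\tau,\sigma,\theta$ are known, and $\beta$ lies in a nonempty bounded open set $\Omega\subset\mathbb R^{p+1}$.

Condition (A1) places the problem in the fixed-domain setting. The product correlation in (A2) is the one used in the simulations of Liu (2014). For both correlations $Z$ has full support in the continuous functions, so $0<P(S)<1$. Condition (A3) makes $\beta$ the only unknown parameter.

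Put $q=p$ for isotropic correlation and $q=1$ for product correlation. Let $\zeta$ be as in Table 1, and set $r_n=(\zeta/n)^{1/2}=n^{-\kappa}$.

**Table 1: Resolution and rate exponent**

| Case | Correlation | Quantile | $\zeta$ | $\kappa$ |
|---|---|---|---|---|
| (a) | isotropic | $\tau\ne1/2$ | $n^{-1/(2p+2)}$ | $1/2+1/(4p+4)$ |
| (b) | isotropic | $\tau=1/2$ | $n^{-1/(2p)}$ | $1/2+1/(4p)$ |
| (c) | product | $\tau=1/2$ | $n^{-1/3}$ | $2/3$ |
| (d) | product | $\tau\ne1/2$ | $n^{-1/4}$ | $5/8$ |

We begin with the lower bound.

**Theorem 1.** *Assume (A1)–(A3). In cases (a), (b) and (c) there is a constant $C$ such that*
$$
\sup_{\|\beta-\beta'\|\le r_nL^{-C}}\|P^n_\beta-P^n_{\beta'}\|_{TV}\to0 .
$$
*Consequently, for every coordinate $j$ and every sequence of estimators,*
$$
\inf_{\beta\in\Omega}P_\beta\big(|\hat\beta_j-\beta_j|\le r_nL^{-C-1}\big)\to0 .
$$

The next theorem shows that these exponents are attained on $S$.

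**Theorem 2.** *Assume (A1)–(A3). In all four cases, the estimator of Section 4 satisfies, for some $C$,*
$$
\sup_{\beta\in\Omega}P_\beta\big(S,\ \|\hat\beta-\beta\|>r_nL^C\big)\to0,\qquad
\sup_{\beta\in\Omega}P_\beta\big(\|\hat\beta-\beta\|>n^{-1/(q+1)}L^C\big)\to0 .
$$

The restriction to $S$ in the first statement cannot be removed.

**Theorem 3.** *Assume (A1)–(A3) and let $\alpha_n=o((nL)^{-1/2})$. In all four cases, for every $j$ and every sequence of estimators,*
$$
\inf_{\beta\in\Omega}P_\beta\big(S^c,\ |\hat\beta_j-\beta_j|\le\alpha_n\big)\to0 .
$$

Thus the best exponent is itself random. In case (c), for example, it is $2/3$ on $S$ and $1/2$ on $S^c$, and one estimator attains both.

The theorems also locate the limit of variable selection in cases (a)–(c). If all nonzero coefficients exceed $2r_nL^C$ in absolute value, thresholding $\hat\beta$ at $r_nL^C$ recovers the support on $S$, outside an event of vanishing probability. A coefficient of size $r_nL^{-C}$ cannot be distinguished from zero.

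The exponents have a simple explanation. If $Z(x_i)$ is positive and of order $\zeta$, then $\epsilon_i\ge0$, and $P(\epsilon_i\le h)$ is of order $h^2/\zeta^2$ for small $h$. About $n\zeta$ runs are of this kind, so their smallest error is about $(\zeta/n)^{1/2}$. Table 1 lists the heights $\zeta$ down to which we can recognize such runs.

## 4 Algorithm

Split the sample into three parts of nearly equal size. Put $\mu=aER_1$ and
$$
G(x)=E(y\mid x,Z)=f(x)\beta+b+\mu Z(x).
$$
The conditional variance of $y$ is quadratic in $Z(x)$. Completing the square gives
$$
\operatorname{Var}(y\mid x,Z)=A\{G(x)-\ell(x)\}^2+A_0,\qquad \ell(x)=f(x)\beta+A_1, \tag{2}
$$
where $A=4/\pi-1$ and $A_0,A_1$ are known. Let $\zeta_0=n^{-1/(2q+2)}$ and $\Delta=\zeta L^{C_2}$. The constants $C_1$ and $C_2$ used below are fixed in Lemmas 3 and 4.

**Step 1: Estimate the surface.** Let $K$ be the projection kernel of Lemma 1 with $\eta=\zeta_0$. Define $\hat G(x)$ as the average of $K(x,x_i)y_i$ over the first part.

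**Step 2: Compute a pilot estimator.** On the second part, put $\hat G_i=\hat G(x_i)$ and
$$
T_i=(y_i-\hat G_i)^2+A\hat G_i^2-2A\hat G_iy_i .
$$
Let $f_2(x)$ list the monomials of degree at most two. Fit the instrumental variable regression of $T_i$ on $(y_if(x_i),f_2(x_i))$, with instruments $(\hat G_if(x_i),f_2(x_i))$. Divide the coefficient of $y_if(x_i)$ by $-2A$ and subtract $A_1$ from its first entry. Call the result $\tilde\beta$.

**Step 3: Certify runs at which $Z$ is small and positive.** We select a subset $\mathcal C$ of the third part.

In cases (a) and (d), put $\hat Z=(\hat G-b-f\tilde\beta)/\mu$. In case (b), divide the cube into equal subcubes of volume of order $L^4/n$, and let $\hat Z$ be the average of $(y_i-f(x_i)\tilde\beta)/\mu$ over the first-part runs in each subcube. In these three cases,
$$
\mathcal C=\{i:\Delta/2\le\hat Z(x_i)\le3\Delta\}.
$$

In case (c), draw $\bar\beta\sim N(\tilde\beta,\zeta^2I)$ and put $e_i=(y_i-f(x_i)\bar\beta)/\mu$. Let $\pi$ start as the law of the Gaussian field $H=Z+\zeta f\xi/\mu$, where $\xi\sim N(0,I)$ is independent of $Z$. Visit the runs of the third part in order. Some of them will be *spent* on updating $\pi$. At run $i$:

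1. Let $m_i$ be the mean of $H(x_i)$ under the current $\pi$. Let $s_i^2$ be its kriging variance under the initial Gaussian law, given observations at the previously spent points $x_j$ with independent noise of variance $4M_j^2$.
2. Put $i$ in $\mathcal C$ if $\Delta/4\le m_i\le5\Delta$ and $m_i\ge2Ls_i$.
3. Spend run $i$ if $s_i>\zeta$ and $|m_i|<2Ls_i$. In that case set $M_i=L^3s_i$, and draw a random sign $\iota_i$ whose mean is $e_i/M_i$ clipped to $[-1,1]$. Multiply $\pi$ by
$$
\{1+\iota_iH(x_i)/M_i\}\,1\{|H(x_i)|\le3Ls_i\} \tag{3}
$$
and renormalize.

**Step 4: Fit the boundary.** Put $h=L^2(\Delta/n)^{1/2}$. Call a closed dyadic cube of side at least $1/L$ *rich* if it contains at least $n\Delta/L$ runs of $\mathcal C$. Let $\hat\beta$ be a measurable choice of a vector such that $\|\hat\beta-\tilde\beta\|\le\zeta_0^2L^{C_1}$ and
$$
0\le\min_{i\in\mathcal C,\ x_i\in Q}\{y_i-f(x_i)\hat\beta\}\le h\quad\text{for every rich cube }Q. \tag{4}
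$$
If there is no such vector, put $\hat\beta=\tilde\beta$.

Step 2 uses an orthogonal moment equation with sample splitting, as in Chernozhukov et al. (2018). The spending rule in Step 3 is modeled on selective sampling (Dekel et al., 2012). Step 4 is a local version of fitting a boundary by extreme residuals (Smith, 1994).

## 5 Discussion

We have found the best exponent on the sign-change event for isotropic exponential correlation at every quantile, and for product exponential correlation at the median. In the isotropic case the median is strictly easier than any other quantile. In the product case its exponent does not deteriorate with $p\ge2$.

Several questions remain. First, Theorem 1 does not cover case (d), and we do not claim that $5/8$ is optimal there. Second, the powers of $\log n$ are not determined, nor is the exponent on $S^c$ for isotropic correlation with $p\ge2$. Third, our estimator is designed to prove attainability. It would be useful to know whether a likelihood or Bayesian method attains the same rates, especially when $\sigma$ and $\theta$ are unknown or $p$ grows.

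## 6 Appendix

We use two standard facts. First, the spectral density of $we^{-\|h\|_2/w}$ on $\mathbb R^q$ is
$$
c_q(w^{-2}+\|\omega\|^2)^{-(q+1)/2}. \tag{5}
$$
Hence the Cameron–Martin space of $Z$ on the cube is the Sobolev space $H^{(p+1)/2}$ in the isotropic case, and the tensor power of $H^1[0,1]$ in the product case. It contains the constants, and multiplication by an affine function $\varphi$ is bounded on it. In the positive semidefinite order of kernels on the cube,
$$
1\preceq C\psi,\qquad \varphi(x)\varphi(x')\psi\preceq C\psi,\qquad \psi^m\preceq m^p\psi\quad(m\ge1). \tag{6}
$$
The last relation follows directly from (5). It is also used by Bevilacqua and Araya (2026).

Second, a centered Gaussian field with covariance $\preceq C\psi$ has increments of variance $\lesssim\|x-x'\|$. By Dudley's entropy bound, its supremum is $O_p(1)$ and its modulus of continuity at distance $w$ is $O_p(\sqrt{w\log(1/w)})$.

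All probability bounds on the estimator below are uniform in $\beta\in\Omega$.

### 6.1 Lemmas

**Lemma 1.** *For $1/n\le\eta\le1/2$ there is an orthogonal projection $\Pi$ on $L^2[0,1]^p$, of rank $D\lessapprox\eta^{-2q}$, whose kernel satisfies $K(x,x)=D$ and for which*
$$
\sup_x\operatorname{Var}\{Z(x)-\Pi Z(x)\}\le\eta^2,\qquad \sup_x\|f(x)-\Pi f(x)\|\le\eta .
$$

Proof: In the isotropic case, average over equal cubes whose side is a small multiple of $\eta^2$.

In the product case, use the Haar hyperbolic cross. Let $E_l$ average over dyadic intervals of length $2^{-l}$, and put $E_{-1}=0$. For $l\in\mathbb N_0^p$, let $D_l=\bigotimes_j(E_{l_j}-E_{l_j-1})$ and $\Pi=\sum_{|l|_1\le k}D_l$. The kernel of $\Pi$ has constant diagonal, and its rank is $\lesssim k^{p-1}2^k$.

The variance of $D_lZ(x)$ factors over coordinates and is $\lesssim2^{-|l|_1}$. So $Z(x)-\Pi Z(x)$ has standard deviation $\lesssim k^{p-1}2^{-k/2}$. The error for $f$ is $\lesssim2^{-k}$. Take the least $k$ for which both bounds are at most $\eta$. □

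**Lemma 2.** *Almost surely on $S$, there are closed dyadic cubes $Q_0,\dots,Q_p$ such that any points $u_j\in Q_j$ are affinely independent and*
$$
\liminf_{\Delta\downarrow0}\Delta^{-1}\operatorname{Leb}\{x\in Q_j:\Delta\le Z(x)\le2\Delta\}>0,\qquad j=0,\dots,p .
$$
*Almost surely on $S^c$, we have $\min|Z|>0$.*

Proof: On an axis-parallel line, $Z$ is an Ornstein–Uhlenbeck process. It has a jointly continuous occupation density, and its local time at zero is a nonatomic measure whose support is the zero set. These are properties of Brownian motion (Revuz and Yor, 1999, Chapter VI), transferred by Girsanov's theorem. By Fubini's theorem, almost surely they hold on almost every such line.

On $S$, take two rational points at which $Z$ has opposite signs, and pass between them by changing one coordinate at a time. Almost surely $Z$ vanishes at no rational point, so it changes sign along one of these segments. By continuity it changes sign along a set of parallel segments of positive measure.

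Integrate the local time at zero over the lines in this direction. This gives a nonzero measure $\nu$ on the cube. A hyperplane meets almost every one of these lines in at most one point, so it has $\nu$-measure zero. Thus the support of $\nu$ contains $p+1$ affinely independent points. Choose sufficiently small dyadic cubes of positive measure containing them. By Fatou's lemma, the lower limit in the statement is at least $\nu(Q_j)$.

Finally, the laws of $\max Z$ and $\max Z+c$ are equivalent for every $c$, because constants belong to the Cameron–Martin space. An atom at zero would force an atom at every point. So $\max Z\ne0$ almost surely, and likewise $\min Z\ne0$. □

**Lemma 3.** *There is $C_1$ such that, with probability tending to one, $|\hat G(x_i)-G(x_i)|\le\zeta_0L^{C_1}$ throughout the second and third parts, and $\|\tilde\beta-\beta\|\le\zeta_0^2L^{C_1}$.*

Proof: Given $Z$ with $\sup|Z|\le L$, the mean of $\hat G(x)$ is $\Pi G(x)$. Since $|K|\le D$ and $\int K(x,u)^2du=D$,
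$$
E\{|K(x,x_i)y_i|^k\mid Z\}\le k!\,(CL)^kD^{k-1},\qquad k\ge2 .
$$
Also $D/n\lessapprox\zeta_0^2$. Apply Bernstein's inequality to $\hat G(x)-\Pi G(x)$, and the Gaussian tail bound to $Z(x)-\Pi Z(x)$. For each $x$, the error is $\lessapprox\zeta_0$ outside an event of probability $O(n^{-2})$. A union bound proves the first claim.

For the second claim, write $\ell_i=\ell(x_i)$. Direct expansion gives
$$
T_i=-2A\ell_iy_i+(A\ell_i^2+A_0)+\varrho_i,
$$
where
$$
\varrho_i=(y_i-\hat G_i)^2-A(\hat G_i-\ell_i)^2-2A(\hat G_i-\ell_i)(y_i-\hat G_i)-A_0 .
$$
Given $Z$, the first part and the inputs, the $\varrho_i$ are independent. By (2), their means are $(1+A)\{G(x_i)-\hat G_i\}^2$. By Chebyshev's inequality, the average of $\varrho_i$ times the instruments is $\lessapprox\zeta_0^2+n^{-1/2}\le2\zeta_0^2$, with probability tending to one.

The matrix of cross moments of instruments and regressors converges in probability to the Gram matrix of $(Gf,f_2)$. These functions are obtained from $(Zf,f_2)$ by a change of basis which, together with its inverse, is bounded over $\Omega$. The latter functions are almost surely linearly independent, since otherwise $Z$ would be a rational function on an open set. So the inverse of the cross moment matrix is $O_p(1)$, and the claim follows. □

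**Lemma 4.** *If $C_2$ is large enough, then with probability tending to one:*

*(i) $0<Z(x_i)\le8\Delta$ for every $i\in\mathcal C$;*

*(ii) at most $n\Delta/L$ runs of the third part with $\Delta\le Z(x_i)\le2\Delta$ lie outside $\mathcal C$.*

Proof: In cases (a), (b) and (d), it suffices to show that $|\hat Z-Z|\le(|Z|+\Delta)/10$ at the runs of the third part. In cases (a) and (d), this follows from Lemma 3.

In case (b), with probability tending to one, every subcube contains at least $L^3$ first-part runs, and their $R_i$ average to within ten percent of $ER_1$. The oscillation of $Z$ on each subcube is $\lessapprox\zeta$. The pilot error is $\lessapprox n^{-1/(p+1)}\le\zeta$. These three facts give the required bound.

Now consider case (c). Since $\|\tilde\beta-\beta\|=o_p(\zeta)$, the laws $N(\tilde\beta,\zeta^2I)$ and $N(\beta,\zeta^2I)$ differ by $o_p(1)$ in total variation. We may therefore suppose that $\bar\beta=\beta-\zeta\xi$, with $\xi$ independent of $Z$ and of all $(x_i,R_i)$. Then
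$$
E(e_i\mid x_i,Z,\xi)=H(x_i),\qquad |e_i|\lesssim(1+R_i)\{|H(x_i)|+\zeta\|\xi\|\}. \tag{7}
$$

*Validity of the intervals.* Consider an ideal procedure. At a spent run it stops if $|H(x_i)|>3Ls_i$, and otherwise draws $\iota_i$ with mean exactly $H(x_i)/M_i$. Given its history, and given that it has not stopped, the conditional law of $H$ is exactly the current $\pi$.

Suppose that $\|\xi\|\le L$. By (7), before stopping, clipping can occur only if $R_i\gtrsim L^2$. It therefore changes the mean of each sign by $o(1/n)$. So the actual and ideal procedures can be coupled to agree until stopping, with probability tending to one.

On its support, the logarithm of the factor (3) has second derivative at most $-1/(4M_i^2)$ in $H(x_i)$. Hence, at the points visited so far, $\pi$ is a log-concave function times a Gaussian law under which $H(x_i)$ has variance $s_i^2$.

Multiplying a Gaussian law by a log-concave function cannot increase the variance of a linear functional (Brascamp and Lieb, 1976, Theorem 5.1). This applies to every exponential tilt of $\pi$. So the cumulant generating function of $H(x_i)$ has second derivative at most $s_i^2$, and
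$$
\pi\{|H(x_i)-m_i|>Ls_i\}\le2e^{-L^2/2}.
$$
Thus, with probability tending to one, the procedure never stops and
$$
|H(x_i)-m_i|\le Ls_i\quad\text{for all }i. \tag{8}
$$

*The number of spent runs.* We use the log-determinant argument familiar from Srinivas et al. (2010). Let $N$ runs be spent, and let $\Gamma$ be the initial covariance kernel of $H$ evaluated at these points. Successive Schur complements and $4M_i^2\ge\zeta^2$ give
$$
\frac{N}{8L^6}\le\sum_{\text{spent}}\log\Big(1+\frac{s_i^2}{4M_i^2}\Big)\le\log\det(I+\Gamma/\zeta^2).
$$
By Lemma 1, $\Gamma\preceq2\Gamma_1+2\Gamma_2$, where $\Gamma_1$ has bounded diagonal and rank at most $D+p+1$, and $\operatorname{tr}\Gamma_2\le N\eta^2$. The right side is therefore at most $CL(D+p+1)+2N\eta^2/\zeta^2$. Taking $\eta^2=\zeta^2/(32L^6)$ yields
$$
N\lessapprox\zeta^{-2}=n\zeta .
$$
The constants here do not depend on $C_2$, so $N\le n\Delta/L$ when $C_2$ is large.

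*Conclusion.* We have $\sup|H-Z|\lesssim\zeta L=o(\Delta)$. For $i\in\mathcal C$, (8) gives $m_i/2\le H(x_i)\le3m_i/2$, which proves (i).

Now let run $i$ be unspent, with $\Delta\le Z(x_i)\le2\Delta$. Then $|m_i|\ge2Ls_i$: this follows from the spending rule if $s_i>\zeta$, and from (8) if $s_i\le\zeta$. By (8) again, $2H(x_i)/3\le m_i\le2H(x_i)$. Hence $i\in\mathcal C$, which proves (ii). □

For the lower bounds, rescale the response and the field by constants so that the error becomes
$$
\epsilon(r,z)=\lambda r^2+2rz,\qquad \lambda=1\{\tau\ne1/2\}.
$$
The field $z(x)$ is a positive multiple of $Z(x)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $[-1,1]$ and equal to one outside $[-2,2]$. We replace the density of $R_i$ by
$$
g_n(r)\propto\chi(nr)^2re^{-r^2},\qquad r>0 .
$$
This changes the joint law by $O(1/n)$ in total variation. The next lemma concerns a single run.

**Lemma 5.** *Let $1/n\le\Delta=o(1)$, $|\varphi|\lesssim1$ and $t=(\bar z^2+\Delta^2)^{1/2}$. Let $R$ have density*
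$$
g(r)\propto\chi\{(\lambda r+\bar z)/\Delta\}^2g_n(r).
$$
*If $h\ge0$ and $|z-\bar z|+h|v|\le\Delta/2$, then the squared Hellinger distance between the laws of $\epsilon(R,z)+h\varphi$ and $\epsilon(R,z+hv)$ is $\lesssim h^2LJ$, where*
$$
J=\frac{1+v^2}{t^2}\quad(\lambda=0),\qquad
J=\frac1{t\Delta}+\Big(v-\frac{\varphi}{2t}\Big)^2\frac{t^3}{\Delta^3}\quad(\lambda=1).
$$

Proof: Join the two variables by $Y_s=\epsilon(R,z+sv)+(h-s)\varphi$, $0\le s\le h$. Put $d=|\lambda r+\bar z|$. On the support of $g$ we have $d\ge\Delta$ and $|\lambda r+z+sv|\ge d/2$. So the density of $Y_s$ is smooth in $s$. Define
$$
N(r)=2rv-\varphi,\qquad u(r)=\frac{N(r)}{2(\lambda r+z+sv)} .
$$
Then $\partial_sY_s=u\,\partial_rY_s$. Integration by parts shows that the score for $s$ is $-E\{(ug)'/g\mid Y_s\}$. The Fisher information $I_s$ is therefore at most $\int\{(ug)'\}^2/g$.

On the support of $g$,
$$
(g')^2/g\lesssim(r^{-2}+r^2+\lambda d^{-2})re^{-r^2}.
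$$
Hence
$$
I_s\lesssim\int_{r\ge1/n,\ d\ge\Delta}\frac{v^2+N^2(r^{-2}+r^2+\lambda d^{-2})}{d^2}\,re^{-r^2}dr .
$$
If $\lambda=0$, then $d$ is of order $t$, and $I_s\lesssim L(1+v^2)/t^2$.

If $\lambda=1$, put $v_1=v-\varphi/(2t)$, so that $N=\varphi(r-t)/t+2rv_1$. On the domain of integration, $|r-t|\le2d$ and $r\le d+t\le2dt/\Delta$. Thus $N^2\lesssim d^2/t^2+r^2v_1^2$, and the fraction in the integral is
$$
\lesssim\frac{r^{-2}+r^2}{t^2}+\frac{1+r^4}{d^2}\Big(\frac1{t^2}+\frac{v_1^2t^2}{\Delta^2}\Big).
$$
The first term contributes $\lesssim L/t^2$. Since $r/d^2\le1/d+t/d^2$,
$$
\int_{d\ge\Delta}(1+r^4)d^{-2}re^{-r^2}dr\lesssim Lt/\Delta .
$$
So $I_s\lesssim LJ$ in both cases. The Hellinger distance is at most $\frac12\int_0^h\sqrt{I_s}\,ds$. □

### 6.2 Proof of Theorem 1

Write $f(x)(\beta'-\beta)=h\varphi(x)$, where $h\ge0$ and $\varphi$ is affine with a coefficient vector of unit length. In this proof, $w=\zeta^2$ and $\Delta=L\zeta$. We absorb the shift into the field at runs where the error is insensitive to $R_i$, and into $R_i$ at the other runs.

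*Splitting the field.* By (5) and the first relation in (6), we can write $z=\bar z+U$ with independent centered Gaussian summands, as follows. The field $U$ depends only on the first $q$ coordinates, in which its covariance is $c_0we^{-\|\cdot\|_2/w}$. The constant $c_0>0$ is small enough that the covariance of $\bar z$ dominates half that of $z$.

Consequently $\bar z(x)$ has a bounded density, and $(\bar z(x),\bar z(x'))$ has density $\lesssim\|x-x'\|^{-1/2}$. With $t(x)=\{\bar z(x)^2+\Delta^2\}^{1/2}$,
$$
P(t\le6\Delta)\lesssim\Delta,\quad Et^{-1}\lesssim L,\quad Et^{-2}\lesssim\Delta^{-1},\quad Et^{-3}\lesssim\Delta^{-2}. \tag{9}
$$

A subscript $i$ denotes evaluation at $x_i$. Let $d_{ij}$ be the distance between $x_i$ and $x_j$ in the first $q$ coordinates. Let $\mathcal E$ be the event on which:

- $\sup|\bar z|\le L$;
- $|\bar z(x)-\bar z(x')|\le\Delta$ whenever $\|x-x'\|\le2\sqrt p\,w$;
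- $d_{ij}\ge n^{-3}$ for all $i\ne j$.

Then $P(\mathcal E)\to1$. All expectations below are restricted to $\mathcal E$.

*Reduction.* Given $\bar z$, the inputs and the $R_i$, mark the runs independently, run $i$ with probability $1-\chi\{(\lambda R_i+\bar z_i)/\Delta\}^2$. Let $\mathcal M$ be the marked set. Note that $|\lambda R_i+\bar z_i|\le2\Delta$ on $\mathcal M$.

Let $\mathcal G$ be generated by the inputs, $\bar z$, $\mathcal M$ and $(R_i)_{i\in\mathcal M}$. The field $U$ is independent of $\mathcal G$. Given $\mathcal G$ and $U$, the unmarked $R_i$ are independent, with the densities of Lemma 5.

We shall construct a $\mathcal G$-measurable function $V$ in the Cameron–Martin space of $U$ such that
$$
2R_iV_i=\varphi_i\quad(i\in\mathcal M),\qquad
E\,T\lessapprox n/\zeta,\quad\text{where } T=\|V\|_U^2+\sum_{i\notin\mathcal M}J_i . \tag{10}
$$
Here $J_i$ is the quantity in Lemma 5 with $v=V_i$.

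To see that this suffices, condition on $\mathcal G$. By the Cameron–Martin theorem, the laws of $(\epsilon(R_i,z_i))_i$ and $(\epsilon(R_i,z_i+hV_i))_i$ differ by at most $h\|V\|_U$ in total variation. By (10), the second vector agrees with $(\epsilon(R_i,z_i)+h\varphi_i)_i$ at every marked run.

If $h\|V\|_U\le1$, the reproducing property gives $h|V_i|\lesssim\zeta=o(\Delta)$. Also $\max_i|U_i|\le\Delta/4$ with probability tending to one. We can then condition on $U$ and apply Lemma 5 at the unmarked runs. Squared Hellinger distance is subadditive over independent coordinates, so
$$
\|P^n_\beta-P^n_{\beta'}\|_{TV}\lesssim h(L\,ET)^{1/2}+o(1).
$$
Since $n/\zeta=r_n^{-2}$, the first assertion follows from (10).

*Interpolation at the marked runs.* Let $B$ be smooth with compact support, and let $\rho\le w$. If the functions $B((\cdot-u_k)/\rho)$ have supports with bounded overlap, their combination $F=\sum_kc_kB((\cdot-u_k)/\rho)$ satisfies
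$$
\|F\|_U^2\lesssim\rho^{-q-1}\int|\hat F(\omega)|^2(1+\rho^2\|\omega\|^2)^{q+1}d\omega\lesssim\rho^{-1}\sum_kc_k^2. \tag{11}
$$
The first inequality follows from (5). The second follows by writing the integral in terms of derivatives of integer order.

Let $V^0$ be a background function, chosen below. For $i\in\mathcal M$, put $c_i=\varphi_i/(2R_i)-V_i^0$. Let $\rho_i$ be the largest number $2^{-k}w$, $k\ge0$, that is at most $d_{ij}/2$ for every other marked $j$. Take $B$ supported in the open unit ball, with $B(0)=1$ and $|B|\le1$. In the first $q$ coordinates, define
$$
V=V^0+V^1,\qquad V^1=\sum_{i\in\mathcal M}c_iB\{(\cdot-x_i)/\rho_i\}.
$$
The bumps have disjoint supports, so the equalities in (10) hold. On $\mathcal E$ there are $O(L)$ different radii. Applying (11) to each radius gives
$$
\|V^1\|_U^2\lesssim L(I_1+I_2),\qquad
I_1=\sum_{i\in\mathcal M}\frac{c_i^2}{w},\qquad
I_2=\sum_{\substack{i,j\in\mathcal M\\ i\ne j}}\frac{c_i^2\,1\{d_{ij}\le2w\}}{d_{ij}} .
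$$
We also note that the integral of $1\{n^{-3}\le d_{ij}\le2w\}/d_{ij}$ over $x_j$ is $\lesssim Lw^{q-1}$.

*Cases (b) and (c).* Here $\lambda=0$, and we take $V^0=0$. The marks do not depend on the $R_i$. Given the inputs, $\bar z$ and the marks, each $c_i^2$ has mean $\lesssim ER_i^{-2}\lesssim L$. Since the bumps are disjoint, so does each $V_j^2$. By (9),
$$
E\sum_jJ_j\lesssim nL/\Delta,\qquad EI_1\lesssim nL\Delta/w .
$$

In case (b), we drop the requirement that $j$ be marked and use $nw^p=1$:
$$
EI_2\lesssim n^2L^2\Delta w^{p-1}=nL^2\Delta/w .
$$

In case (c), the probability that both $i$ and $j$ are marked, given the inputs, is $\lesssim\Delta^2|x_{i2}-x_{j2}|^{-1/2}$. This is integrable, and $d_{ij}$ involves only the first coordinates. Hence $EI_2\lesssim n^2L^2\Delta^2$, where $n\zeta^3=1$.

Each of these bounds is $\lessapprox n/\zeta$, which proves (10).

*Case (a).* Here $\lambda=1$, $q=p$ and $nw^{p+1}=1$. Take a smooth partition of unity formed by translates of one bump along $w\mathbb Z^p$, each supported within sup-distance $w$ of its center. Keep the bumps that meet the cube. Define $V^0$ by weighting each bump with the value of $\varphi/(2t)$ at the point of the cube nearest to its center. By (9) and (11),
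$$
E\|V^0\|_U^2\lesssim w^{-p-1}/\Delta=n/\Delta .
$$
On $\mathcal E$, values of $t$ within distance $2\sqrt p\,w$ differ by at most $\Delta$, and so are comparable. Therefore
$$
|V^0-\varphi/(2t)|\lesssim\Delta/t^2+w/t\lesssim\Delta/t^2. \tag{12}
$$

A marked run has $|R_i-t_i|\le3\Delta$. Together with (12), this gives $|c_i|\lesssim\Delta/(t_iR_i)$. Given the inputs and $\bar z$, the runs are independent, and
$$
P(i\in\mathcal M)\lesssim t_i\Delta,\qquad
E\,c_i^21\{i\in\mathcal M\}\lesssim\frac{\Delta^2}{t_i^2}\int_{|r-t_i|\le3\Delta,\ r\ge1/n}\frac{dr}r\lesssim\frac{L\Delta^3}{t_i^3}.
$$
By (9), and because $t_i$ and $t_j$ are comparable in every term of $I_2$,
$$
EI_1\lesssim\frac{nL\Delta}{w},\qquad
EI_2\lesssim n^2L^2w^{p-1}\Delta^4\sup_xEt(x)^{-2}\lesssim\frac{nL^2\Delta^3}{w^2}.
$$

It remains to bound the $J_j$. A marked run with $t_i\ge6\Delta$ has $R_i\ge t_i/2$, so its bump is $\lesssim\Delta/t^2$ throughout its support. With (12), this yields
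$$
J_j\lesssim\frac1{t_j\Delta}+\sum_{i\in\mathcal M,\ t_i<6\Delta}c_i^2\,1\{d_{ij}\le w\},\qquad j\notin\mathcal M .
$$
Hence
$$
E\sum_{j\notin\mathcal M}J_j\lesssim\frac{nL}{\Delta}+n^2w^pL\Delta=\frac{nL}\Delta+\frac{nL\Delta}{w}.
$$
Again each bound is $\lessapprox n/\zeta$, and (10) holds.

*The consequence for estimators.* Put $\alpha_n=r_nL^{-C-1}$. Fix $\beta^0\in\Omega$ and an integer $k_0$. For $k=1,\dots,k_0$, obtain $\beta^k$ by adding $3k\alpha_n$ to coordinate $j$ of $\beta^0$. The events $\{|\hat\beta_j-\beta^k_j|\le\alpha_n\}$ are disjoint, so one of them has probability at most $1/k_0$ under $\beta^0$. Its probability under the corresponding $\beta^k$ is at most $1/k_0+o(1)$. Since $k_0$ is arbitrary, the second assertion follows. □

### 6.3 Proof of Theorem 2

The second assertion follows from Lemma 3 and the constraint $\|\hat\beta-\tilde\beta\|\le\zeta_0^2L^{C_1}$. We prove the first, with $\Delta$ and $h$ as in Section 4.

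Whether $i\in\mathcal C$ is decided without using $y_i$ or any later run. Condition on $Z$, all inputs and the preceding steps. If $0<Z(x_i)\le8\Delta$, then $\epsilon_i\ge0$. Moreover, $\epsilon_i\le h$ whenever $R_i\le ch/\Delta$, for a small constant $c$. Here we use $h=o(\Delta^2)$ when $b>0$. Since $h=o(\Delta)$ in all cases, this event has conditional probability $\gtrsim h^2/\Delta^2$.

For a given cube, consider its successive certified runs with $0<Z(x_i)\le8\Delta$. The probability that there are at least $n\Delta/L$ of them, and that none has $\epsilon_i\le h$, is at most
$$
\exp\{-c'nh^2/(L\Delta)\}=\exp(-c'L^3).
$$
There are $O(L^p)$ cubes to consider. By Lemmas 3 and 4(i), the true $\beta$ satisfies all constraints of Step 4 with probability tending to one. In that event $\hat\beta$ satisfies them too.

Now fix a path in $S$ and the cubes $Q_j$ of Lemma 2. The number of third-part runs in $Q_j$ with $\Delta\le Z(x_i)\le2\Delta$ is binomial, with mean at least $c(Z)n\Delta$ for large $n$. By Lemma 4(ii) and dominated convergence, the probability that $S$ occurs and some $Q_j$ is not rich tends to zero.

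Suppose that $Q_j$ is rich. At the run attaining the minimum in (4) for $\beta$, we have $f(x_i)(\hat\beta-\beta)\le h$. At the run attaining it for $\hat\beta$, we have $f(x_i)(\hat\beta-\beta)\ge-h$. Since $Q_j$ is convex, it contains a point $u_j$ with
$$
|f(u_j)(\hat\beta-\beta)|\le h .
$$
By Lemma 2 and compactness, the matrix with rows $f(u_j)$ has an inverse bounded by a finite quantity depending only on $Z$. So $\|\hat\beta-\beta\|\le C(Z)h$. Finally, $P\{S,\ C(Z)>L\}\to0$ and $h\lessapprox r_n$. □

### 6.4 Proof of Theorem 3

We use the rescaled model and the density $g_n$, extended by zero. Let $\varphi$ be the regressor of $\beta_j$. Fix $\eta>0$. Choose a smooth function $k$, bounded together with all its derivatives, such that $k(z)=1/z$ for $|z|\ge\eta$. Given the inputs, consider the flow on $\mathbb R^{2n}$ defined by
$$
\dot z_i=-\tfrac12\lambda\varphi_ik(z_i),\qquad \dot r_i=\tfrac12\varphi_ik(z_i).
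$$
While $|z_i|\ge\eta$, the error $\epsilon(r_i,z_i)$ changes at the constant speed $\varphi_i$.

Let $\varrho$ be the joint density of $(z_i,R_i)_i$, let $\mathbf v$ be this vector field, and put $\delta=\operatorname{div}(\varrho\mathbf v)/\varrho$. Running the flow for time $h$ changes the law by at most $hE|\delta|$ in total variation. Let $\Sigma$ be the covariance matrix of $(z_i)$. Gaussian integration by parts and $\int(g_n')^2/g_n\lesssim L$ give
$$
E\delta^2\lesssim E\,\dot z^T\Sigma^{-1}\dot z+\sum_iE(\partial\dot z_i/\partial z_i)^2+nL .
$$
The middle term is $O(n)$.

For the first term, the Hermite expansion gives
$$
Ek(z_i)k(z_l)=\sum_{m\ge0}c_m^2\psi(x_i-x_l)^m .
$$
Here $\sum_m m^pc_m^2<\infty$, because the derivatives of $k$ are bounded. By (6), $E\dot z\dot z^T\preceq C\Sigma$, so the first term is also $O(n)$. Thus the change in law tends to zero when $h=o((nL)^{-1/2})$.

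Let $F_\eta$ be the event that all $z_i\ge\eta$ or all $z_i\le-\eta$. For small $h$, the flow maps $F_{2\eta}$ into $F_\eta$ and adds $h\varphi_i$ to each error. Uniformly over measurable sets $\mathcal A$, which may depend on the inputs,
$$
P(\epsilon+h\varphi\in\mathcal A,\ S^c)\le P(\epsilon\in\mathcal A)+P(S^c,\ \min|z|<2\eta)+o(1).
$$
By Lemma 2, the middle term on the right tends to zero as $\eta\downarrow0$.

Apply this inequality to the $k_0$ disjoint events at the end of Section 6.2, now with the sequence $\alpha_n$ of Theorem 3. One of the resulting probabilities is at most $1/k_0+o(1)$. Since $k_0$ is arbitrary, the theorem follows. □

## Bibliography

Bevilacqua, M. and Araya, H. (2026), "Kriging beyond Gaussianity: fixed-domain asymptotic optimality," *arXiv preprint arXiv:2610.24115*.

Brascamp, H. J. and Lieb, E. H. (1976), "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, 22, 366–389.

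Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018), "Double/debiased machine learning for treatment and structural parameters," *The Econometrics Journal*, 21, C1–C68.

Chierichetti, F., Dasgupta, A., Kumar, R., and Lattanzi, S. (2014), "Learning entangled single-sample Gaussians," *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*.

Dekel, O., Gentile, C., and Sridharan, K. (2012), "Selective sampling and active learning from single and multiple teachers," *Journal of Machine Learning Research*, 13, 2655–2697.

Koenker, R. and Bassett, G. (1978), "Regression quantiles," *Econometrica*, 46, 33–50.

Liu, Y. (2014), *Recent Advances in Computer Experiment Modeling*, Ph.D. dissertation, Rutgers, The State University of New Jersey.

Lum, K. and Gelfand, A. E. (2012), "Spatial quantile multiple regression using the asymmetric Laplace process," *Bayesian Analysis*, 7, 235–258.

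Revuz, D. and Yor, M. (1999), *Continuous Martingales and Brownian Motion*, 3rd ed., Springer.

Smith, R. L. (1994), "Nonregular regression," *Biometrika*, 81, 173–183.

Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010), "Gaussian process optimization in the bandit setting: no regret and experimental design," *Proceedings of the 27th International Conference on Machine Learning*.

Stein, M. L. (1999), *Interpolation of Spatial Data: Some Theory for Kriging*, Springer.

Woodroofe, M. (1972), "Maximum likelihood estimation of a translation parameter of a truncated distribution," *The Annals of Mathematical Statistics*, 43, 113–122.
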